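# Cascade trace pursuit: variable selection for multi-population data at a nearly optimal sample size

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Trace pursuit selects variables without a model for the response. Suppose that the stepwise signal is at least of order $n^{-\theta}$, that $\log p=O(n^{\theta_1})$ and that $O(n^{\theta_2})$ predictors are active. For multi-population data, forward trace pursuit is known to retain all active predictors when $2\theta+\theta_1+\theta_2<1$, provided that the predictors are normal and well conditioned. We propose a polynomial-time variant that needs only $\theta+\theta_1<1$ and sub-Gaussian predictors, with arbitrary nonsingular covariance matrices. Under the usual linearity condition it recovers the active set exactly. With $K$ populations of equal size, it detects a signal of order $(K+\log p)/n$ up to a power of $\log n$, and we prove that no method can improve this order. We also show that the original forward algorithm does not cover this range.

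**KEYWORDS** Trace pursuit; model-free variable selection; partial central subspace; data reuse; minimax lower bound

## 1. Introduction

Many studies record far more predictors than subjects, and draw the subjects from several populations. Penalised methods such as LASSO (Tibshirani 1996) and SCAD (Fan and Li 2001) find the relevant predictors when the form of the regression is known. That form is seldom known, and it may change from one population to the next.

Let $Y$ be the response, $\mathbf X=(X_1,\dots,X_p)^{\mathrm T}$ the predictor and $W\in\{1,\dots,K\}$ the population label. We seek the smallest set $\mathcal A\subseteq\mathcal I=\{1,\dots,p\}$, assumed nonempty, for which
$$Y\perp\!\!\!\perp \mathbf X_{\mathcal A^c}\mid(\mathbf X_{\mathcal A},W).\tag{1}$$

Sufficient dimension reduction (Li 1991; Cook 1998) has led to several model-free analogues of forward regression (Wang 2009). Zhong, Zhang, Zhu, and Liu (2012) introduced correlation pursuit. Jiang and Liu (2014) developed stepwise likelihood ratio tests. Yu, Dong, and Zhu (2016) introduced trace pursuit, and Huo, Wen, and Yu (2018) extended it to problem (1). If $\delta$ denotes the improvement that one step is guaranteed to achieve, the consistency theorems in the last three papers all require $n\gg\delta^{-2}$. Yet a single step needs only about $\delta^{-1}\log p$ observations.

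Sharper results are available when the design is restricted. For single index models, Neykov, Lin, and Liu (2016) obtained the optimal sample size with independent normal predictors, and Neykov, Liu, and Cai (2016) did so under an irrepresentable condition. The analyses of sparse sliced inverse regression by Lin, Zhao, and Liu (2019) and of forward selection by Kozbur (2020) use eigenvalue conditions. Gao and Aragam (2025) reached the optimal sample size in linear models with dependent predictors by best subset search. The closest work without eigenvalue conditions is that of Kelner, Koehler, Meka, and Moitra (2020) on attractive Gaussian graphical models. Their exhaustive search is optimal, while the bound for their greedy method is larger by at least the number of active variables.

In this paper we show that a whole forward path can be computed from the sample size of one step, up to a power of $\log n$, however collinear the predictors are. The data are divided into about $\log_2n$ folds, and a fold is consulted only when the earlier ones find nothing to add. We prove that the number of steps passed on is at least halved at each fold. The last fold is therefore never used for an addition, and it can certify the result.

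Section 2 reviews trace pursuit for several populations. Section 3 gives the new statistics, the procedure and the main theorem. Section 4 uses three models to show that the theorem is nearly optimal and that the algorithm had to be changed. Section 5 concludes, and the proofs are in the Appendix.

## 2. Trace pursuit for multiple populations

We observe independent random samples of sizes $n_1,\dots,n_K$ from the $K$ populations. Write $n=\sum_wn_w$, $n_{\min}=\min_wn_w$, $p_w=\Pr(W=w)$ and $\hat p_w=n_w/n$. Expectation in population $w$ is denoted by $\mathrm E_w$. In that population the range of $Y$ is cut into fixed slices $s_{hw}$, $h=1,\dots,H_w$. Put $R_{hw}=I(Y\in s_{hw})$ and $p_{hw}=\mathrm E_wR_{hw}$.

For $\mathcal F\subseteq\mathcal I$, let $\boldsymbol\Sigma_{w\mathcal F}=\mathrm{Var}_w(\mathbf X_{\mathcal F})$ and $\mathbf U_{\mathcal F,hw}=\mathrm E_w(\mathbf X_{\mathcal F}\mid Y\in s_{hw})-\mathrm E_w\mathbf X_{\mathcal F}$. Building on partial sliced inverse regression (Chiaromonte, Cook, and Li 2002), Huo et al. (2018) used the kernel
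$$\mathbf M_{\mathcal F}=\sum_wp_w\boldsymbol\Sigma_{w\mathcal F}^{-1/2}\Big(\sum_hp_{hw}\mathbf U_{\mathcal F,hw}\mathbf U_{\mathcal F,hw}^{\mathrm T}\Big)\boldsymbol\Sigma_{w\mathcal F}^{-1/2}.$$
Define the trace difference and the stepwise signal by
$$\Delta_{j|\mathcal F}=\mathrm{tr}(\mathbf M_{\mathcal F\cup j})-\mathrm{tr}(\mathbf M_{\mathcal F}),\qquad \delta=\min_{\mathcal F\not\supseteq\mathcal A}\ \max_{j\notin\mathcal F}\Delta_{j|\mathcal F}.$$

Forward trace pursuit (FTP) builds a path $\mathcal F_1\subset\mathcal F_2\subset\cdots$ by adding at each step the predictor that most increases the sample trace $\mathrm{tr}(\hat{\mathbf M}_{\mathcal F})$. Generalised inverses are used if necessary. It returns the member $\mathcal F_{\hat m}$ of the path that minimises the following version of the criterion of Chen and Chen (2008):
$$\mathrm{BIC}(\mathcal F)=-\log\mathrm{tr}(\hat{\mathbf M}_{\mathcal F})+|\mathcal F|(\log n+2\log p)/n.$$

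Theorem 3.4 of Huo et al. (2018) states that $\Pr(\mathcal A\subseteq\mathcal F_{\hat m})\to1$ for fixed populations and slices. It assumes normal predictors, covariance eigenvalues bounded away from zero and infinity, and a signal condition that implies $\delta\ge\alpha n^{-\theta}$. It also assumes
$$\log p\le\alpha_1n^{\theta_1},\qquad|\mathcal A|\le\alpha_1n^{\theta_2},\qquad 2\theta+\theta_1+\theta_2<1.\tag{2}$$
This is the theorem that we improve.

## 3. Cascade trace pursuit for multiple groups

### 3.1. The test statistics

Let $\|U\|_{\psi_r}=\inf\{b>0:\mathrm E\exp(|U/b|^r)\le2\}$ and $\|U\|_2=(\mathrm EU^2)^{1/2}$. We assume the following, for constants $\kappa$ and $\pi_0>0$.

**Condition 3.1:**

(a) *In every population $\mathrm{Var}_w(\mathbf X)$ is nonsingular, and $\|U\|_{\psi_2}\le\kappa\|U\|_2$ for every affine function $U$ of $\mathbf X$.*

(b) *For all $h$ and $w$, $p_{hw}\ge\pi_0$ and $0<p_w\le2\hat p_w$.*

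All nonsingular normal distributions satisfy (a) with the same $\kappa$. Part (b) implies $H_w\le1/\pi_0$.

Let $v_{j|\mathcal F,w}$ be the least squares residual of $X_j$ on $(1,\mathbf X_{\mathcal F})$ in population $w$, scaled to have variance one. Put
$$\gamma_{j|\mathcal F,hw}=\mathrm E_w(v_{j|\mathcal F,w}R_{hw}),\qquad D_{j|\mathcal F}=\Big(\sum_w\hat p_w\sum_h\gamma_{j|\mathcal F,hw}^2\Big)^{1/2}.$$
The identity below is that of Yu et al. (2016) and Huo et al. (2018). Written with least squares residuals, it needs no linearity condition.

**Proposition 3.1:** *Under Condition 3.1, $\Delta_{j|\mathcal F}=\sum_wp_w\sum_h\gamma_{j|\mathcal F,hw}^2/p_{hw}$. Hence $\Delta_{j|\mathcal F}\le2D_{j|\mathcal F}^2/\pi_0$, and the two sides vanish together. Moreover, $\mathrm{tr}(\mathbf M_{\mathcal I})\le1/\pi_0$, and $\sum_tD^2_{a_t|\{a_1,\dots,a_{t-1}\}}\le1$ for any distinct indices $a_1,a_2,\dots$.*

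We now estimate $D_{j|\mathcal F}$. Let $L=\lceil\log_2n\rceil$. Divide the sample from population $w$ into $L$ *folds*, and each fold into *blocks* $0,1,\dots,L$ of size $N_w=\lfloor n_w/\{L(L+1)\}\rfloor$. Left-over observations are discarded.

Fix a fold, a population and a slice. Write $R=R_{hw}$, let $\mathbb E_i$ be the average over block $i$, and put $\tilde{\mathbf X}=(1,\mathbf X_{\mathcal F}^{\mathrm T})^{\mathrm T}$. Starting from $\mathbf b_0=\mathbf 0$, compute
$$\mathbf b_i=\mathbf b_{i-1}+\{\mathbb E_0(\tilde{\mathbf X}\tilde{\mathbf X}^{\mathrm T})\}^{-1}\mathbb E_i\{\tilde{\mathbf X}(R-\tilde{\mathbf X}^{\mathrm T}\mathbf b_{i-1})\},\qquad i=1,\dots,L-1.\tag{3}$$
Let $u_{j|\mathcal F}$ be the residual function of $X_j$ on $\tilde{\mathbf X}$ fitted on block 0, scaled so that $\mathbb E_0u_{j|\mathcal F}^2=1$. Set
$$\hat g_{j|\mathcal F}=\mathbb E_L\{u_{j|\mathcal F}(R-\tilde{\mathbf X}^{\mathrm T}\mathbf b_{L-1})\},$$
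with $\hat g_{j|\mathcal F}=0$ if $(\tilde{\mathbf X},X_j)$ is linearly dependent on block 0.

Each iteration in (3) uses a new block, which makes the bias decay geometrically. The idea is related to double cross-fitting (Newey and Robins 2018) and to the sampled Neumann series of Agarwal, Bullins, and Hazan (2017).

From now on $\mathcal F=(a_1,\dots,a_{t-1})$ is an ordered list. With $a_t=j$, define
$$\hat\gamma_{j|\mathcal F,hw}=\hat g_{j|\mathcal F}\,I\Big(\sum_{l=1}^t\hat g^2_{a_l|(a_1,\dots,a_{l-1})}\le9\Big).$$
The truncation limits the influence of any one population. The statistic of fold $m$ is
$$\hat D^{(m)}_{j|\mathcal F}=\Big(\sum_w\hat p_w\sum_h\hat\gamma^2_{j|\mathcal F,hw}\Big)^{1/2},$$
computed from that fold alone.

We use a threshold $\lambda>0$ satisfying
$$C_0L^4\rho_n\le\lambda^2\le L^{-2},\qquad\text{where }\rho_n=\frac{\log(np)}n+\frac1{n_{\min}},\tag{4}$$
and put $k=\lfloor4/\lambda^2\rfloor+1$. For a list $(a_1,\dots,a_T)$, write $D_t$ and $\hat D_t^{(m)}$ for the values at $j=a_t$ and $\mathcal F=(a_1,\dots,a_{t-1})$. We say that fold $m$ *errs at step $t$* if
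$$|\hat D^{(m)}_t-D_t|>\lambda+D_t/(12L).$$

**Proposition 3.2:** *There is a constant $C_0$, depending only on $\kappa$ and $\pi_0$, such that Condition 3.1 and (4) imply $k<n/2$ and the following. For every fixed list of length $T\le k$, every fold and every $S\subseteq\{1,\dots,T\}$,*
$$\Pr(\text{the fold errs at every step in }S)\le(np)^{-20|S|}.$$

Thus errors along a fixed path obey the bound that independent rare events would obey, although all steps use the same data. The reason is that successive residuals are orthogonal.

### 3.2. The selection procedure

**Cascade trace pursuit (CTP)**

(1) Start from the empty list $\mathcal F_0$.

(2) At step $t$, find the smallest $m\in\{1,\dots,L\}$ such that
$$\max_{j\notin\mathcal F_{t-1}}\hat D^{(m)}_{j|\mathcal F_{t-1}}\ge3m\lambda.$$
Call it $m_t$. Append the maximiser $a_t$ for this fold to $\mathcal F_{t-1}$, breaking ties by the smallest index.

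(3) Repeat (2) until no such $m$ exists or $k$ steps have been made. Call the resulting list $\hat{\mathcal F}$.

(4) Return $\hat{\mathcal A}=\{j\in\hat{\mathcal F}:\hat D^{(L)}_{j|\hat{\mathcal F}\setminus j}>\lambda\}$.

The number of arithmetic operations is linear in $p$ and polynomial in $n$. The last step is a cleaning step in the sense of Wasserman and Roeder (2009). Only this step needs a further assumption.

**Condition 3.2:** $\mathrm{tr}(\mathbf M_{\mathcal A})=\mathrm{tr}(\mathbf M_{\mathcal I})$.

By Proposition 3.1 of Huo et al. (2018), this follows from the linearity condition within each population. In particular, it holds for normal predictors.

**Theorem 3.1:** *Assume Condition 3.1 and (4), with $C_0$ as in Proposition 3.2. With probability at least $1-(np)^{-1}$, the following statements hold.*

(i) *$|\hat{\mathcal F}|\le4/\lambda^2$, and $\Delta_{j|\hat{\mathcal F}}<50L^2\lambda^2/\pi_0$ for every $j\notin\hat{\mathcal F}$.*

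(ii) *If $\delta\ge50L^2\lambda^2/\pi_0$, then $\mathcal A\subseteq\hat{\mathcal F}$.*

(iii) *If $\delta\ge50L^2\lambda^2/\pi_0$ and Condition 3.2 holds, then $\hat{\mathcal A}=\mathcal A$.*

Part (i) makes no assumption on the signal. It says that no single addition can much improve the *population* trace. With the smallest admissible $\lambda$, parts (ii) and (iii) require only
$$\delta\ge C(\log n)^6\Big\{\frac{\log(np)}n+\frac1{n_{\min}}\Big\}.\tag{5}$$
The cost $\log p$ is shared by the populations, and an individual population may have fewer than $\log p$ observations. The next result uses a threshold that involves no unknown quantity.

**Corollary 3.1:** *Assume Condition 3.1. Suppose that $\delta\ge\alpha n^{-\theta}$, $\log p\le\alpha_1n^{\theta_1}$ and $n_{\min}\ge\alpha_2n^{1-\theta_3}$, with positive constants $\alpha,\alpha_1,\alpha_2$ and nonnegative exponents satisfying*
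$$\theta+\max(\theta_1,\theta_3)<1.$$
*With $\lambda^2=L^5\rho_n$, we have $\Pr(\mathcal A\subseteq\hat{\mathcal F})\to1$. If Condition 3.2 also holds, then $\Pr(\hat{\mathcal A}=\mathcal A)\to1$.*

For fixed populations $\theta_3=0$, so (2) is replaced by $\theta+\theta_1<1$. Normality, the eigenvalue bounds and the separate restriction on $|\mathcal A|$ are all removed. For example, suppose that $\delta\asymp1/|\mathcal A|$. Then (2) requires $n\gg|\mathcal A|^3\log p$, whereas (5) requires about $|\mathcal A|\log p$ observations, up to a power of $\log n$.

The proof counts the short records through which a fold can influence the path. This device comes from adaptive data analysis; see Blum and Hardt (2015), Dwork et al. (2015a) and the guess-and-check method of Rogers et al. (2020). Dwork et al. (2015b) also move to a new sample when overfitting is detected. The new point here is to combine such counts with Proposition 3.2, which forces the use of successive folds to decay geometrically.

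## 4. Analytical studies

We first show that (5) is optimal apart from the power of $\log n$. Let $\mathcal P(\delta_0)$ consist of the models with $K$ normal populations, $p_w=1/K$, $n_w=n/K$, two equally likely slices in each population, and $\delta\ge\delta_0$.

**Theorem 4.1:** *Let $n\ge64$, $p\ge n^2$ and*
$$0<\delta_0\le\min\Big\{\frac1\pi,\ \frac{\max(K,\log p)}{3\pi n}\Big\}.$$
*For every rule that returns a set $\tilde{\mathcal F}$ of at most $n$ indices, some model in $\mathcal P(\delta_0)$ with $|\mathcal A|\le n$ has $\Pr(\mathcal A\subseteq\tilde{\mathcal F})\le1/2$.*

Neither screening nor exact selection is therefore uniformly possible when $\theta+\max(\theta_1,\theta_3)>1$. The proof uses two models, both sliced by the sign of $Y$. In all models of this section, variables not otherwise specified are independent standard normal.

*Model I.* In every population, $Y=\beta X_j+(1-\beta^2)^{1/2}\varepsilon$ for an unknown $j$. This standard example gives the term $\log p$, even with identity covariance.

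*Model II.* Let $s=n/K$. In the first $\lceil K/2\rceil$ populations,
$$Y=(2s)^{-1/2}(X_1+\dots+X_s)+\varepsilon/\sqrt2.$$
In the others, for an unknown $j>s$ and a small $\eta>0$,
$$X_l=\mathbf c_{wl}^{\mathrm T}(X_1,\dots,X_s)^{\mathrm T}+\eta z_l\quad(l>s),\qquad Y=(z_j+\varepsilon)/\sqrt2.$$
This gives the term $K$. By contrast, in the normal means model of Kolar, Lafferty, and Wasserman (2011), where there is no design to estimate, the required squared signal grows like $K^{1/2}$ up to logarithmic factors.

We next ask whether a better analysis of FTP could have given Corollary 3.1. It could not.

**Proposition 4.1:**

(i) *Under Condition 3.1, FTP satisfies $\Pr(\mathcal A\subseteq\mathcal F_{\hat m})\to1$ if $n_{\min}\delta^2/\log(np)\to\infty$. For fixed populations, $2\theta+\theta_1<1$ suffices.*

(ii) *Let $\theta_1>0$ and $\theta+\theta_1<1<2\theta+\theta_1$. There are models with two normal populations that satisfy all the assumptions of Corollary 3.1 with $\theta_3=0$, and for which FTP has $\Pr(\mathcal A\subseteq\mathcal F_{\hat m})\to0$.*

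*Model III.* Take $p_1=p_2=1/2$ and $n_1=n_2=N$. Let $s=\lceil n^{1-\theta-\theta_1}\rceil$ and $q=\lceil\exp(n^{\theta_1})\rceil$, and let $\nu$ be a large fixed integer. The predictors are $X_*$, $V_1,\dots,V_\nu$ and $s$ clusters. Cluster $i$ consists of $X_i'$, $X_i''$ and the *decoys* $X_{i1},\dots,X_{iq}$. In population 1,
$$X_*=\frac1{\sqrt2}\Big(x_0+\frac1{\sqrt s}\sum_{i=1}^sx_i\Big),\qquad X_{il}=x_i+z_{il},\qquad Y=\mathrm{sign}\{\beta X_*+(1-\beta^2)^{1/2}\varepsilon\}.$$
Here $\beta=(\omega/3)(\pi s/N)^{1/2}$, and $\omega$ is the expected maximum of $q$ independent standard normal variables. In population 2,
$$X_{il}=X_i'+X_i''+x_i+\eta z_{il},$$
and $Y$ labels the sign pattern of $(V_1,\dots,V_\nu,\sum_i(X_i'+X_i''))$. Each value of $Y$ is a slice. All predictors except the decoys are active.

Population 2 makes FTP take one decoy from each cluster, and the noise in population 1 decides which. The accumulated selection bias then cancels the signal of $X_*$.

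## 5. Conclusion and discussion

We have given a polynomial-time, model-free selection procedure whose guarantee does not depend on the covariance matrices. For $K$ populations of equal size and $p\ge n^2$, Theorems 3.1 and 4.1 place the smallest detectable stepwise signal at $(K+\log p)/n$, within a factor of order $(\log n)^6$.

We do not know whether that factor can be removed in polynomial time. The procedure divides the data finely, and we make no claim about its performance at moderate sample sizes. Our proofs concern the kernel of sliced inverse regression, and second-order kernels remain to be studied.

## References

Agarwal, N., Bullins, B., and Hazan, E. (2017), 'Second-Order Stochastic Optimization for Machine Learning in Linear Time', *Journal of Machine Learning Research*, 18.

Blum, A., and Hardt, M. (2015), 'The Ladder: A Reliable Leaderboard for Machine Learning Competitions', in *International Conference on Machine Learning*.

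Chen, J., and Chen, Z. (2008), 'Extended Bayesian Information Criteria for Model Selection with Large Model Spaces', *Biometrika*, 95, 759–771.

Chiaromonte, F., Cook, R.D., and Li, B. (2002), 'Sufficient Dimension Reduction in Regressions with Categorical Predictors', *The Annals of Statistics*, 30, 475–497.

Cook, R.D. (1998), *Regression Graphics*, New York: Wiley.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015a), 'Generalization in Adaptive Data Analysis and Holdout Reuse', arXiv:1506.02629.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015b), 'Preserving Statistical Validity in Adaptive Data Analysis', arXiv:1411.2664.

Fan, J., and Li, R. (2001), 'Variable Selection via Nonconcave Penalized Likelihood and its Oracle Properties', *Journal of the American Statistical Association*, 96, 1348–1360.

Gao, M., and Aragam, B. (2025), 'Optimality and Computational Barriers in Variable Selection under Dependence', arXiv:2510.03990.

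Huo, L., Wen, X.M., and Yu, Z. (2018), 'Trace Pursuit Variable Selection for Multi-Population Data', *Journal of Nonparametric Statistics*, 30, 430–447.

Jiang, B., and Liu, J.S. (2014), 'Variable Selection for General Index Models via Sliced Inverse Regression', *The Annals of Statistics*, 42, 1751–1786.

Kelner, J., Koehler, F., Meka, R., and Moitra, A. (2020), 'Learning Some Popular Gaussian Graphical Models without Condition Number Bounds', arXiv:1905.01282.

Kolar, M., Lafferty, J., and Wasserman, L. (2011), 'Union Support Recovery in Multi-task Learning', *Journal of Machine Learning Research*, 12, 2415–2435.

Kozbur, D. (2020), 'Analysis of Testing-Based Forward Model Selection', *Econometrica*, 88, 2147–2173.

Kwapień, S., and Pełczyński, A. (1970), 'The Main Triangle Projection in Matrix Spaces and its Applications', *Studia Mathematica*, 34, 43–68.

Li, K.C. (1991), 'Sliced Inverse Regression for Dimension Reduction', *Journal of the American Statistical Association*, 86, 316–327.

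Lin, Q., Zhao, Z., and Liu, J.S. (2019), 'Sparse Sliced Inverse Regression via Lasso', *Journal of the American Statistical Association*, 114, 1726–1739.

Newey, W.K., and Robins, J.M. (2018), 'Cross-Fitting and Fast Remainder Rates for Semiparametric Estimation', arXiv:1801.09138.

Neykov, M., Lin, Q., and Liu, J.S. (2016), 'Signed Support Recovery for Single Index Models in High-Dimensions', arXiv:1511.02270.

Neykov, M., Liu, J.S., and Cai, T. (2016), 'L1-Regularized Least Squares for Support Recovery of High Dimensional Single Index Models with Gaussian Designs', arXiv:1511.08102.

Rogers, R., Roth, A., Smith, A., Srebro, N., Thakkar, O., and Woodworth, B. (2020), 'Guaranteed Validity for Empirical Approaches to Adaptive Data Analysis', arXiv:1906.09231.

Tibshirani, R. (1996), 'Regression Shrinkage and Selection via the Lasso', *Journal of the Royal Statistical Society: Series B*, 58, 267–288.

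Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge: Cambridge University Press.

Wang, H. (2009), 'Forward Regression for Ultra-High Dimensional Variable Screening', *Journal of the American Statistical Association*, 104, 1512–1524.

Wasserman, L., and Roeder, K. (2009), 'High-Dimensional Variable Selection', *The Annals of Statistics*, 37, 2178–2201.

Yu, Z., Dong, Y., and Zhu, L.-X. (2016), 'Trace Pursuit: A General Framework for Model-Free Variable Selection', *Journal of the American Statistical Association*, 111, 813–821.

Zhong, W., Zhang, T., Zhu, M., and Liu, J.S. (2012), 'Correlation Pursuit: Forward Stepwise Variable Selection for Index Models', *Journal of the Royal Statistical Society: Series B*, 74, 849–870.

## Appendix

Unless stated otherwise, $C,c,C_1,c_1,\dots$ are positive constants depending only on $\kappa$ and $\pi_0$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. We use three standard facts (Vershynin 2018, Chapters 2 and 4).

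First, $\|UV\|_{\psi_1}\le\|U\|_{\psi_2}\|V\|_{\psi_2}$. Second, the average $\bar Q$ of $N$ independent copies of $Q$ satisfies Bernstein's inequality
$$\Pr\big\{|\bar Q-\mathrm EQ|>C\|Q\|_{\psi_1}(\sqrt{y/N}+y/N)\big\}\le2e^{-y}.\tag{A1}$$
Third, the norm of a vector in $\mathbb R^m$ is at most twice its largest inner product with a fixed set of $5^m$ unit vectors. The same holds for the norm and the absolute quadratic form of a symmetric matrix, with $9^m$ vectors. Consequently, the sample second moment matrix $\mathbf G$ of $m$ orthonormal affine functions of $\mathbf X$ satisfies
$$\Pr(\|\mathbf G-\mathbf I\|>\epsilon)\le2\cdot9^me^{-cN\epsilon^2},\qquad0<\epsilon\le1.\tag{A2}$$

**Proof of Proposition 3.1:** We have $\mathrm{Cov}_w(\mathbf X_{\mathcal F},R_{hw})=p_{hw}\mathbf U_{\mathcal F,hw}$. So $p_{hw}^2\mathbf U_{\mathcal F,hw}^{\mathrm T}\boldsymbol\Sigma_{w\mathcal F}^{-1}\mathbf U_{\mathcal F,hw}$ is the squared norm of the projection of $R_{hw}$ on the centred variables $\mathbf X_{\mathcal F}$. This squared norm increases by $\gamma^2_{j|\mathcal F,hw}$ when $j$ is added, and it never exceeds $\mathrm E_wR_{hw}^2=p_{hw}$. All the claims follow by summing over $h$ and $w$. ■

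For the next lemma, fix a fold, a population, a slice and a list $(a_1,\dots,a_T)$ with $T\le k$. Write $N=N_w$ and $\mathrm E=\mathrm E_w$, and let $\gamma_t,\hat g_t,\hat\gamma_t$ be the values at step $t$. Put
$$\epsilon=1/(12L),\qquad\xi_t=(|\hat\gamma_t-\gamma_t|-\epsilon|\gamma_t|)_+.$$

**Lemma A.1:** *There are $C_1$ and $c_1$ such that, if $L\le k<2^L$ and $N\ge C_1L^2k$, then for every nonempty $S\subseteq\{1,\dots,T\}$ and every $z\ge0$,*
$$\Pr\Big(NL^{-2}\sum_{t\in S}\xi_t^2>z\Big)\le25^{|S|}e^{-c_1z}.$$

**Proof:** *Step 1: coordinates.* Let $\mathbf v=(v_0,\dots,v_T)^{\mathrm T}$ be the Gram–Schmidt orthonormalisation of $1,X_{a_1},\dots,X_{a_T}$ under $\mathrm E$. Then $\boldsymbol\gamma=\mathrm E(\mathbf vR)=(\gamma_0,\dots,\gamma_T)^{\mathrm T}$ has norm at most one. Put
$$\mathbf G_i=\mathbb E_i(\mathbf v\mathbf v^{\mathrm T}),\qquad\mathcal E_i=\{\|\mathbf G_i-\mathbf I\|\le\epsilon\},\qquad\mathcal E=\bigcap_{i=0}^L\mathcal E_i.$$

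On $\mathcal E_0$, let $\mathbf u=\boldsymbol\Gamma\mathbf v$ be the orthonormalisation of the same list under $\mathbb E_0$. The matrix $\boldsymbol\Gamma$ is lower triangular with positive diagonal, and $\boldsymbol\Gamma^{\mathrm T}\boldsymbol\Gamma=\mathbf G_0^{-1}$. Its singular values lie in $[1-\epsilon,1+\epsilon]$, and hence so do its eigenvalues $\Gamma_{tt}$. Let
$$\mathbf B_i=\mathbf I-\mathbb E_i(\mathbf u\mathbf u^{\mathrm T})=\boldsymbol\Gamma(\mathbf G_0-\mathbf G_i)\boldsymbol\Gamma^{\mathrm T}.$$
On $\mathcal E_0\cap\mathcal E_i$ we have $\|\mathbf B_i\|\le2\epsilon/(1-\epsilon)\le1/(4L)$.

*Step 2: an exact expansion.* Let $\mathbf e_t$ be the $t$th coordinate vector, and let $\boldsymbol\Pi_t$ project on coordinates $0,\dots,t-1$. The population residual $r_t=R-\mathbf v^{\mathrm T}\boldsymbol\Pi_t\boldsymbol\gamma$ satisfies
$$\boldsymbol\Pi_t\mathrm E(\mathbf ur_t)=\mathbf0,\qquad\mathrm E(u_tr_t)=\Gamma_{tt}\gamma_t.$$
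Put $\boldsymbol\zeta_{i,t}=(\mathbb E_i-\mathrm E)(\mathbf ur_t)$. At step $t$, write $R-\tilde{\mathbf X}^{\mathrm T}\mathbf b_i=r_t+\mathbf u^{\mathrm T}\mathbf d_{i,t}$, where $\mathbf d_{i,t}=\boldsymbol\Pi_t\mathbf d_{i,t}$. Initially $\mathbf d_{0,t}=(\boldsymbol\Gamma^{\mathrm T})^{-1}\boldsymbol\Pi_t\boldsymbol\gamma$, so $\|\mathbf d_{0,t}\|\le2$.

The fitted functions in (3) do not depend on the basis chosen for the span of $\tilde{\mathbf X}$. In the basis $u_0,\dots,u_{t-1}$ we obtain
$$\mathbf d_{i,t}=\boldsymbol\Pi_t(\mathbf B_i\mathbf d_{i-1,t}-\boldsymbol\zeta_{i,t}),\qquad\hat g_t-\Gamma_{tt}\gamma_t=\mathbf e_t^{\mathrm T}(\boldsymbol\zeta_{L,t}-\mathbf B_L\mathbf d_{L-1,t}).$$
Let $\boldsymbol\Psi_{i,t}=\mathbf B_L\boldsymbol\Pi_t\mathbf B_{L-1}\boldsymbol\Pi_t\cdots\mathbf B_{i+1}\boldsymbol\Pi_t$, with $\boldsymbol\Psi_{L,t}=\mathbf I$. For a fixed unit vector $\mathbf x$ supported on $S$, iteration gives
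$$\sum_tx_t(\hat g_t-\Gamma_{tt}\gamma_t)=\sum_{i=1}^L(\mathbb E_i-\mathrm E)Q_i-\sum_tx_t\mathbf e_t^{\mathrm T}\boldsymbol\Psi_{0,t}\mathbf d_{0,t},\tag{A3}$$
where $Q_i=\sum_tx_t(\mathbf e_t^{\mathrm T}\boldsymbol\Psi_{i,t}\mathbf u)\,r_t$. This is a function of one observation, with coefficients determined by blocks $0,i+1,\dots,L$. On $\mathcal E$, the last sum in (A3) has absolute value at most $2|S|^{1/2}4^{-L}\le2(|S|/N)^{1/2}$.

*Step 3: the size of $Q_i$.* We use the dyadic device familiar from the Rademacher–Menshov theorem and from triangular truncation (Kwapień and Pełczyński 1970). Write each index in $\{0,\dots,T\}$ with $L$ binary digits, the most significant first. Let $t_b$ be digit $b$ of $t$, and let $t_{<b}$ be the string of earlier digits. Draw $b$ uniformly from $\{1,\dots,L\}$, and attach an independent random sign $\sigma(\cdot)$ to every binary string. Set
$$\phi(t)=\sigma(t_{<b})t_b,\qquad\boldsymbol\Lambda=\mathrm{diag}\{\sigma(l_{<b})(1-l_b):0\le l\le T\}.$$
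We have $l<t$ exactly when the first differing digit is 0 in $l$ and 1 in $t$. Hence $\boldsymbol\Pi_t=L\,\mathrm E_*\{\phi(t)\boldsymbol\Lambda\}$, where $\mathrm E_*$ averages over this auxiliary randomness.

Put $m=L-i$ and take independent copies $(\phi_l,\boldsymbol\Lambda_l)$, $l=0,\dots,m$. Define
$$\mathbf V=\mathbf B_L\boldsymbol\Lambda_1\cdots\mathbf B_{i+1}\boldsymbol\Lambda_m,\qquad x_t'=x_t\phi_1(t)\cdots\phi_m(t),\qquad x_t''=x_t'\phi_0(t).$$
Substituting for each occurrence of $\boldsymbol\Pi_t$ gives
$$Q_i=L^m\,\mathrm E_*\{(\mathbf x'^{\mathrm T}\mathbf V\mathbf u)R\}-L^{m+1}\mathrm E_*\{(\mathbf x''^{\mathrm T}\mathbf V\mathbf u)(\mathbf v^{\mathrm T}\boldsymbol\Lambda_0\boldsymbol\gamma)\}.$$
The vectors $\mathbf x'$, $\mathbf x''$ and $\boldsymbol\Lambda_0\boldsymbol\gamma$ have norm at most one, and $\|R\|_{\psi_2}\le\|1\|_{\psi_2}\le\kappa$. On $\mathcal E_0\cap\mathcal E_{i+1}\cap\dots\cap\mathcal E_L$ we also have $\|\mathbf V\boldsymbol\Gamma\|\le2(4L)^{-m}$. On that event, Condition 3.1(a) yields
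$$\|Q_i\|_{\psi_1}\le4\kappa^2L\,4^{-m}.$$

*Step 4: concentration.* Let $|S|\le y\le N$. Conditionally on the other blocks, apply (A1) to block $i$ with $y+m$ in place of $y$. The resulting deviations sum to at most
$$CL\sum_{m\ge0}(1+m)4^{-m}\sqrt{y/N},$$
and the exceptional probabilities sum to at most $4e^{-y}$. A union bound over $5^{|S|}$ vectors $\mathbf x$ gives, for some $C_2\ge16$,
$$\Pr\Big\{\mathcal E,\ \sum_{t\in S}(\hat g_t-\Gamma_{tt}\gamma_t)^2>C_2L^2y/N\Big\}\le4\cdot5^{|S|}e^{-y}.\tag{A4}$$
This also holds for $0\le y<|S|$, where the right side exceeds one.

Let $\mathcal G$ be the event that $\mathcal E$ holds and $\sum_{t=1}^T(\hat g_t-\Gamma_{tt}\gamma_t)^2\le1$. By (A2), and by (A4) with all steps and $y=N/(C_2L^2)$,
$$\Pr(\mathcal G^c)\le2(L+1)9^{k+1}e^{-cN/L^2}+4\cdot5^ke^{-N/(C_2L^2)}\le e^{-c_2N/L^2},$$
provided that $C_1$ is large. On $\mathcal G$ we have $\sum_t\hat g_t^2\le(2+\epsilon)^2<9$. No truncation then occurs, and $\xi_t\le|\hat g_t-\Gamma_{tt}\gamma_t|$.

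On every outcome, $\sum_t\hat\gamma_t^2\le9$, so $\sum_t\xi_t^2\le16$. The probability in the lemma is thus zero for $z>16N/L^2$. For the remaining $z$, (A4) bounds it by
$$4\cdot5^{|S|}e^{-z/C_2}+e^{-c_2z/16}\le25^{|S|}e^{-c_1z}.\qquad■$$

**Proof of Proposition 3.2:** By (4), $4L^2\le k\le5/\lambda^2\le5n_{\min}/(C_0L^4)$. For large $C_0$ this gives $k<n/2$ and $N_w\ge n_w/(4L^2)\ge C_1L^2k$. So Lemma A.1 applies to every population and slice.

Let $S$ be nonempty and put $Z_w=N_wL^{-2}\sum_h\sum_{t\in S}\xi_{t,hw}^2$. Since $H_w\le1/\pi_0$,
$$\Pr(Z_w>z)\le\pi_0^{-1}25^{|S|}e^{-c_1\pi_0z}.$$
With $c_3=c_1\pi_0/2$, integration gives $\mathrm Ee^{c_3Z_w}\le1+\pi_0^{-1}25^{|S|}\le e^{C_3|S|}$.

By the triangle inequality,
$$|\hat D_t-D_t|\le D_t/(12L)+\Big(\sum_w\hat p_w\sum_h\xi^2_{t,hw}\Big)^{1/2}.$$
Also $\hat p_w\le4L^2N_w/n$. Errors at all steps of $S$ therefore imply $\sum_wZ_w\ge n\lambda^2|S|/(4L^4)$. The $Z_w$ are independent, so this event has probability at most
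$$\exp\big[|S|\{C_3K-c_3n\lambda^2/(4L^4)\}\big].$$
Since $n/n_{\min}\ge K$, (4) gives $n\lambda^2/L^4\ge C_0\{\log(np)+K\}$. The result follows for large $C_0$. ■

**Proof of Theorem 3.1:** For the path produced by CTP, let $S_m=\{t:m_t\ge m\}$ and $k_m=|S_m|$. Thus $k_1=|\hat{\mathcal F}|$ and $k_{L+1}=0$.

*Step 1: counting records.* We claim that, with probability at least $1-2L(np)^{-4}$,
$$\text{for every }m,\text{ fold }m\text{ errs at no more than }k_m/4\text{ of the steps in }S_m.\tag{A5}$$

Fix $m$ and condition on folds $1,\dots,m-1$. A *record* of size $q\ge1$ is a set $S\subseteq\{1,\dots,k\}$ of size $q$, together with an index $j_t\in\mathcal I$ for each $t\in S$. There are at most $(kp)^q$ such records.

A record generates a list of length $\max S$ as follows. At a step $t\in S$, append $j_t$. At any other step, append the index that CTP would choose using only folds $1,\dots,m-1$. Discard the record if no such choice exists or an index is repeated.

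Each generated list is fixed under the conditioning, and fold $m$ is independent of the earlier folds. By Proposition 3.2 and a union bound over subsets of $S$, fold $m$ errs at more than $q/4$ steps of $S$ with probability at most $2^q(np)^{-5q}$. Since $2k<n$, the sum over all records is at most $\sum_{q\ge1}(np)^{-4q}\le2(np)^{-4}$.

If $S_m$ is nonempty, induction on $t$ shows that the record $(S_m,(a_t)_{t\in S_m})$ generates the actual path up to step $\max S_m$. Whether fold $m$ errs at step $t$ depends only on that fold and on $(a_1,\dots,a_t)$. A union bound over $m$ proves the claim.

*Step 2: geometric decay.* Assume (A5). Let $t\in S_{m+1}$, so that $\hat D_t^{(m)}<3m\lambda$ and $\hat D_t^{(m_t)}\ge3(m+1)\lambda$. If fold $m$ does not err at $t$, then
$$D_t<\tfrac{12}{11}(3m+1)\lambda<5L\lambda.\tag{A6}$$
If fold $m_t$ does not err either, the two statistics differ by at most $2\lambda+D_t/(6L)<3\lambda$, which is a contradiction. So fold $m$ or fold $m_t$ errs at $t$. As $t$ belongs to both $S_m$ and $S_{m_t}$, (A5) gives
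$$k_{m+1}\le\tfrac14\sum_{i\ge m}k_i.$$

We deduce $k_{m+1}\le k_m/2$ by downward induction on $m$. It is trivial for $m=L$. If it holds for all larger indices, then $\sum_{i>m}k_i\le2k_{m+1}$. Hence $k_{m+1}\le k_m/4+k_{m+1}/2$, as required. It follows that $k_L\le2^{1-L}k<1$, so $k_L=0$.

*Step 3: the length of the path.* At least $k_1/2$ steps have $m_t=1$, and fold 1 errs at no more than $k_1/4$ steps. So at least $k_1/4$ steps have $D_t\ge\frac{12}{13}\cdot2\lambda\ge\lambda$. Proposition 3.1 gives $k_1\le4/\lambda^2<k$. The algorithm therefore stopped because no fold reached its threshold.

*Step 4: the last fold.* Let $\mathcal F^\circ$ be the list obtained by running the forward stage with folds $1,\dots,L-1$ only. It is independent of fold $L$. If $|\mathcal F^\circ|<k$, consider the $p$ lists $(\mathcal F^\circ\setminus j,\,j)$, $j\in\mathcal I$. By Proposition 3.2, fold $L$ errs at the final step of some such list with probability at most $p(np)^{-20}$. Exclude this event and the failure of (A5). Their total probability is at most $(np)^{-1}$.

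Since $k_L=0$, we have $\hat{\mathcal F}=\mathcal F^\circ$. For $j\notin\hat{\mathcal F}$, Step 3 gives $\hat D^{(L)}_{j|\hat{\mathcal F}}<3L\lambda$. As in (A6), $D_{j|\hat{\mathcal F}}<5L\lambda$. Proposition 3.1 now proves (i), and (ii) follows from the definition of $\delta$.

Under the assumptions of (iii), every superset of $\mathcal A$, including $\hat{\mathcal F}$, has trace $\mathrm{tr}(\mathbf M_{\mathcal I})$. If $j\in\hat{\mathcal F}\setminus\mathcal A$, then $D_{j|\hat{\mathcal F}\setminus j}=0$. Its statistic is at most $\lambda$, and $j$ is deleted. If $j\in\mathcal A$, monotonicity of the trace gives
$$\Delta_{j|\hat{\mathcal F}\setminus j}=\mathrm{tr}(\mathbf M_{\mathcal I})-\mathrm{tr}(\mathbf M_{\hat{\mathcal F}\setminus j})\ge\max_{l\notin\hat{\mathcal F}\setminus j}\Delta_{l|\hat{\mathcal F}\setminus j}\ge\delta.$$
Thus $D_{j|\hat{\mathcal F}\setminus j}\ge5L\lambda$. Its statistic is at least $\frac{11}{12}\cdot5L\lambda-\lambda>\lambda$, and $j$ is retained. ■

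**Proof of Corollary 3.1:** We have $\rho_n=O(n^{\max(\theta_1,\theta_3)-1}\log n)$. So $L^2\lambda^2=L^7\rho_n=o(n^{-\theta})$, while $L\to\infty$. Both (4) and the signal requirement of Theorem 3.1 hold for large $n$. ■

**Proof of Theorem 4.1:** If $v$ and $Y$ are jointly normal and standardised, with correlation $\beta$, then $\mathrm E(v\mid\mathrm{sign}\,Y)=\beta\sqrt{2/\pi}\,\mathrm{sign}\,Y$. The corresponding trace difference within one population is $2\beta^2/\pi$.

Suppose first that $K\le\log p$. Use Model I with $\beta^2=\pi\delta_0/2\le1/2$, so that $\delta=\delta_0$. Let $P_0$ be the law under which $Y$ is standard normal and independent of $\mathbf X$. The Kullback–Leibler divergence of the sample from $P_0$ is $-\frac n2\log(1-\beta^2)\le n\beta^2\le(\log p)/6$.

Draw $j$ uniformly from $\mathcal I$. Under $P_0$, the event $j\in\tilde{\mathcal F}$ has probability at most $n/p\le p^{-1/2}$. The data processing inequality, applied to this event as in Fano's lemma, gives
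$$\Pr(j\in\tilde{\mathcal F})\le\frac{(\log p)/6+\log2}{(\log p)/2}\le\frac12,$$
because $p\ge2^{12}$.

Now suppose that $K>\log p$. Use Model II, in which $\mathcal A=\{1,\dots,s,j\}$. If $\mathcal F$ omits some $l\le s$, the populations of the first kind give $\Delta_{l|\mathcal F}\ge1/(2\pi s)$. If $\mathcal F$ contains $1,\dots,s$ but omits $j$, the standardised residual of $X_j$ in the other populations is $z_j$. These have total weight at least $1/3$, so $\Delta_{j|\mathcal F}\ge1/(3\pi)$. Hence $\delta\ge K/(3\pi n)\ge\delta_0$ for all $\mathbf c_{wl}$ and all $\eta>0$.

Draw $j$ uniformly from $\{s+1,\dots,p\}$, and draw the $\mathbf c_{wl}$ independently from $N(\mathbf0,\mathbf I_s)$. In a population of the second kind, the $s\times s$ data matrix $\mathbb X$ of the first $s$ predictors is almost surely invertible. Given all variables except the $\mathbf c_{wl}$, the columns $l>s$ are independent with laws $N(\eta\mathbf z_l,\mathbb X\mathbb X^{\mathrm T})$.

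By dominated convergence, the joint law of $j$ and the data converges in total variation, as $\eta\to0$, to its value at $\eta=0$. In that limit the data are independent of $j$, so $\Pr(j\in\tilde{\mathcal F})\le n/(p-s)<1/2$. The required bound therefore holds for some $\eta>0$ and some fixed $j$ and $\mathbf c_{wl}$. ■

For FTP, let $\tilde\gamma_{j|\mathcal F,hw}$ be the plug-in estimate of $\gamma_{j|\mathcal F,hw}$ from the whole of sample $w$, and let $\hat p_{hw}$ be the sample slice proportion. As in Proposition 3.1, the sample trace difference is $\hat\Delta_{j|\mathcal F}=\sum_w\hat p_w\sum_h\tilde\gamma^2_{j|\mathcal F,hw}/\hat p_{hw}$, and the sample trace is at most $1/\pi_0$.

**Lemma A.2:** *Assume Condition 3.1, and let $T\ge1$ be integers with $\epsilon_T=\{T\log(np)/n_{\min}\}^{1/2}\to0$. With probability tending to one, for all $h$, $w$, $|\mathcal F|<T$ and $j\notin\mathcal F$,*
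$$|\tilde\gamma_{j|\mathcal F,hw}-\gamma_{j|\mathcal F,hw}|\le C\epsilon_T,\qquad|\hat p_{hw}-p_{hw}|\le C\epsilon_T.$$

**Proof:** Apply (A1) on a net, and (A2), with a union bound over populations, slices and sets of at most $T$ predictors. With probability tending to one, the sample means of $UU'$ and $UR_{hw}$ are within $C\epsilon_T$ of their expectations, for all affine functions $U,U'$ of such a set with $\|U\|_2=\|U'\|_2=1$. Taking $U=1$ gives the second bound.

Let $\|\cdot\|_n$ be the sample $L_2$ norm. Put $v=v_{j|\mathcal F,w}$, and let $U$ be its sample projection on $(1,\mathbf X_{\mathcal F})$. The sample mean of $Uv$ is $\|U\|_n^2$, while $\mathrm E_w(Uv)=0$. Hence $\|U\|_n\le C\epsilon_T$. The standardised sample residual is $(v-U)/\|v-U\|_n$, and $\|v-U\|_n=1+O(\epsilon_T)$. This gives the first bound. ■

**Proof of Proposition 4.1:** (i) Use Lemma A.2 with $T=\lfloor8/(\pi_0^2\delta)\rfloor+1$, for which $\epsilon_T=o(\sqrt\delta)$. With probability tending to one, each of the first $T$ steps that starts from a set not containing $\mathcal A$ increases the sample trace by at least
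$$\{(\pi_0\delta/2)^{1/2}-C\epsilon_T\}^2\ge\pi_0\delta/8.$$
The sample trace is at most $1/\pi_0$, so the path first contains $\mathcal A$ at some step $t^*<T$. For $2\le t\le t^*$, the inequality $\log(b/a)\ge(b-a)/b$ gives
$$\mathrm{BIC}(\mathcal F_{t-1})-\mathrm{BIC}(\mathcal F_t)\ge\pi_0^2\delta/8-(\log n+2\log p)/n>0$$
for large $n$. Hence $\hat m\ge t^*$.

(ii) Consider Model III. Put $\ell=\log p\sim n^{\theta_1}$ and $\epsilon=(s\ell/N)^{1/2}$. Then
$$\omega\sim\sqrt{2\ell},\qquad\beta^2\asymp\epsilon^2\asymp n^{-\theta},\qquad s\epsilon^2\asymp n^{1-2\theta-\theta_1}\to0.$$
All statements about the sample below hold with probability tending to one. Call a set *admissible* if it excludes $X_*$ and contains at most one decoy from each cluster.

*Step 1: the first part of the path.* Within population 2, each $V_r$ has trace difference $2/\pi$. A member of cluster $i$ with standardised residual $v$ has trace difference $\mathrm{Cov}^2(v,X_i'+X_i'')/(\pi s)$. Direct calculation gives the following values of this squared covariance, for $\eta\le1/n$.

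- In an untouched cluster it is $4/(3+\eta^2)$ for a decoy. It is 1 for $X_i'$ or $X_i''$ whenever no decoy of the cluster has been selected.
- Suppose that $m\ge1$ decoys have been selected, and put $a=1+\eta^2/m$. For $X_i'$ it is $a^2/\{(1+a)(2+a)\}$ or $a/(1+a)$, according as $X_i''$ is absent or present. Both values are at least $1/6$. The same holds with $X_i'$ and $X_i''$ exchanged.
- For a second decoy it is $O(\eta^2)$.

Within population 1 all trace differences are at most $\beta^2$. That of $X_*$ is at least $\beta^2/\pi$, because its variance given the other predictors is at least $1/2$. Thus every active predictor has trace difference at least $cn^{-\theta}$ given any set of other predictors. The assumptions of Corollary 3.1 hold, with $\pi_0=2^{-\nu-1}$.

Lemma A.2 with $T=4s$ gives $\hat\Delta_{j|\mathcal F}^{1/2}=\Delta_{j|\mathcal F}^{1/2}+o(s^{-1/2})$ uniformly. Therefore FTP enters each cluster through a decoy. It takes neither $X_*$ nor a second decoy while any other active predictor is missing. After $3s+\nu$ steps it reaches an admissible set $\mathcal F^0$, consisting of all $V_r$, all $X_i',X_i''$, and one decoy $X_{il_i}$ from each cluster.

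*Step 2: the choice of $\eta$.* Identify variables with their data columns. The sample trace within a population is $\mathrm{tr}(\mathbf P\mathbf Q)-1$. Here $\mathbf P$ projects on the constant and the chosen columns, and $\mathbf Q$ projects on the slice indicators.

In population 2, take an admissible $\mathcal F$ and a set $\mathcal J$ of the columns $X_*,z_{il}$, with $|\mathcal F|+|\mathcal J|<N$. Together with the constant, these columns are almost surely linearly independent at $\eta=0$. The trace of $\mathcal F\cup\mathcal J$ is therefore continuous there. There are finitely many such pairs. We can thus choose $\eta\in(0,1/n]$ so that, with probability at least $1-1/n$, all these traces are within $n^{-2}$ of their values at $\eta=0$.

At $\eta=0$ the decoys of a cluster coincide in population 2. So the decoy chosen by FTP maximises the sample trace difference of population 1 among the decoys of its cluster, up to $2n^{-2}$.

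*Step 3: cancellation in population 1.* In this step and the next, the constants do not depend on $\nu$ once $n$ is large. Let $\mathbf P_{\mathcal F}$ project on the constant and $\mathbf X_{\mathcal F}$, and define
$$\tau(U)=\langle U,Y\rangle/\sqrt N,\qquad\tau_{\mathcal F}(U)=\langle U,(\mathbf I-\mathbf P_{\mathcal F})Y\rangle/\sqrt N.$$
Call $x_0,x_i,z_{il},X_i',X_i'',V_r$ the *base variables*. For a fixed linear combination $U$ of them with variance one, $\tau(U)$ has mean $\mu\,\mathrm{Cov}(U,X_*)$, where $\mu=\beta\sqrt{2N/\pi}=\sqrt{2s}\,\omega/3$. Its deviation from the mean has bounded $\psi_2$ norm. Hence, uniformly in $i\ge1$,
$$\tau(X_*)=\mu+o(\sqrt\ell),\qquad\tau\Big(s^{-1/2}\sum_{i=1}^sx_i\Big)=\frac\mu{\sqrt2}+o(\sqrt\ell),\qquad\tau(x_i)=\frac\omega3+o(\sqrt\ell).$$

The values of $\tau$ at $z_{il},X_i',X_i'',V_r$ are independent standard normal. They and $\tau(1)$ are all $O(\sqrt\ell)$. The maximum of independent standard normal variables is sub-Gaussian about its mean, with an absolute constant. So $M_i=\max_l\tau(z_{il})$ and $-\min_l\tau(z_{il})$ are $\omega+o(\sqrt\ell)$ uniformly in $i$, and $s^{-1/2}\sum_i(M_i-\omega)=o(\sqrt\ell)$.

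By (A2) and a union bound, any $m\le cN/\ell$ base variables, together with the constant, have a sample second moment matrix with
$$\|\mathbf G-\mathbf I\|\le C(m\ell/N)^{1/2}.\tag{A7}$$
The members of an admissible $\mathcal F$ are uncorrelated, so $\|\mathbf P_{\mathcal F}Y\|^2\le Cs\ell$. Let $U$ be any combination of $O(s)$ base variables that has bounded variance and is uncorrelated with $\mathbf X_{\mathcal F}$. Then (A7) gives $\|\mathbf P_{\mathcal F}U\|^2\le Cs\ell$. Uniformly in such $\mathcal F$ and $U$,
$$\tau_{\mathcal F}(U)=\tau(U)+O(s\ell/\sqrt N)=\tau(U)+o(\sqrt\ell).\tag{A8}$$

Let $\mathcal F$ be the current set just before the decoy of cluster $i$ is chosen. It lies on the path of FTP run without the decoys of that cluster. This auxiliary path and $Y$ are jointly independent of the columns $z_{i1},\dots,z_{iq}$. A normal tail bound, with a union over $i$, $l$ and the steps of the auxiliary path, gives $|\langle z_{il},\mathbf P_{\mathcal F}Y\rangle|\le C\sqrt\ell\,\|\mathbf P_{\mathcal F}Y\|$. Thus
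$$\tau_{\mathcal F}(z_{il})=\tau(z_{il})+O(\epsilon\sqrt\ell).$$

By (A7), $\|(\mathbf I-\mathbf P_{\mathcal F})X_{il}\|^2=2N\{1+O(\epsilon)\}$. With two slices, the sample trace is the squared multiple correlation of $Y$ with the chosen columns. So the square root of the trace difference of $X_{il}$, multiplied by $\sqrt2\|Y-\bar Y\|$, is
$$|\tau_{\mathcal F}(x_i)+\tau(z_{il})|+O(\epsilon\sqrt\ell).$$
By (A8), $\tau_{\mathcal F}(x_i)=\omega/3+o(\sqrt\ell)$. The expression inside the absolute value thus ranges from $-2\omega/3+o(\sqrt\ell)$ to $4\omega/3+o(\sqrt\ell)$. Step 2 now gives $\tau(z_{il_i})=M_i+O(\epsilon\sqrt\ell)$.

The variable $U=X_*-(8s)^{-1/2}\sum_iX_{il_i}$ is uncorrelated with $\mathbf X_{\mathcal F^0}$. Using (A8) and $\sqrt s\,\epsilon\to0$,
$$\tau_{\mathcal F^0}(X_*)=\tau_{\mathcal F^0}(U)=\mu-\mu/4-\omega\sqrt{s/8}+o(\sqrt\ell)=o(\sqrt\ell).$$
Applying (A8) to $x_i-X_{il_i}/2$ and to $z_{il}$, $l\ne l_i$, also gives $\tau_{\mathcal F^0}(x_i)=O(\sqrt\ell)$ and $\tau_{\mathcal F^0}(z_{il})=O(\sqrt\ell)$.

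*Step 4: BIC rejects every extension.* We show that adding any $m\ge1$ predictors to $\mathcal F^0$ increases the sample trace by at most $C_*m\ell/n$, for an absolute constant $C_*$.

In population 1, the new columns lie in the span of $\mathbf X_{\mathcal F^0}$ and a set $\mathcal J$ of at most $2m$ of the variables $X_*$, $x_i$ $(i\ge1)$ and $z_{il}$ $(l\ne l_i)$. The base variables are recovered from this whole family and $\mathbf X_{\mathcal F^0}$ by a linear map of bounded norm. So the covariance matrix of $\mathcal F^0\cup\mathcal J$ has smallest eigenvalue bounded away from zero. By (A7), so does its sample second moment matrix, with the constant included, when $m\le c'N/\ell$. Since $\|Y-\bar Y\|^2\ge N/2$, the increase is then at most
$$CN^{-1}\sum_{U\in\mathcal J}\tau_{\mathcal F^0}(U)^2\le Cm\ell/N.$$
For larger $m$ the same bound holds because the increase is at most one.

In population 2, the new columns lie in the span of $\mathbf X_{\mathcal F^0}$ and a set $\mathcal J$ of at most $2m$ of the columns $X_*,z_{il}$. If $|\mathcal F^0|+|\mathcal J|\ge N$, the increase is at most $2^{\nu+1}\le m\ell/N$. Otherwise Step 2 lets us put $\eta=0$, at a cost of $2n^{-2}$.

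At $\eta=0$, the span of the constant and $\mathbf X_{\mathcal F^0}$ does not depend on the $l_i$. Condition on this span and on $\mathbf Q$. A fixed $\mathcal J$ adds a uniformly random $|\mathcal J|$-dimensional subspace of its orthogonal complement, which has dimension $N'\ge N/2$. If $\mathbf P'$ projects on this subspace, the increase is $\|\mathbf P'\mathbf Q\|_F^2$, whose mean is at most $2^{\nu+1}|\mathcal J|/N'$.

The Frobenius norm $\|\mathbf P'\mathbf Q\|_F$ is a 1-Lipschitz function of a uniform rotation of $\mathbb R^{N'}$. Such a function exceeds its mean by $y$ with probability at most $2e^{-cN'y^2}$ (Vershynin 2018, Theorem 5.2.7). Once $\ell\ge2^{\nu+1}$, the increase is therefore at most $C|\mathcal J|\ell/N$, except with probability $p^{-2|\mathcal J|}$. A union bound over $\mathcal J$ proves the claim.

Finally, Step 1 gives $\mathrm{tr}(\hat{\mathbf M}_{\mathcal F^0})\ge\nu/\pi-o(1)\ge\nu/4$. Take $\nu\ge4C_*$. Adding $m$ predictors then increases the logarithm of the trace by at most $m\ell/n$, which is less than the increase in the BIC penalty. Hence $\mathcal F_{\hat m}\subseteq\mathcal F^0$, and the active predictor $X_*$ is missed. ■
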